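# OUTRUNNING THE MEMORY: HIDDEN COLLAPSE OF SPECTRAL CONTRASTIVE LEARNING WITH A RUNNING SECOND MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral contrastive methods can replace negatives by a running second moment. We prove that the representations can then collapse while this memory keeps full rank, because a collapsed point that keeps moving writes many directions into the memory. We study the continuous-time population flow, with the positive entering the loss as itself and without a momentum encoder. Consider free points on the sphere in $\mathbb R^d$, a finite connected augmentation graph with spectral gap $\kappa$, a forgetting rate $\gamma$ and a linear repulsion of weight $\beta$. Point collapse attracts an open set of initial states if
$$\chi=\min\Big\{(d-1)\gamma,\ \min_{k\in\{1,\dots,d\}}\Big(\frac\beta k+\frac{(k-1)\gamma}2\Big)\Big\}$$
is below $\kappa$, and a null set if $\chi>\kappa$. The collapsed motion is a damped Toda lattice, and the limiting memory spectrum is given by the zeros of a Laguerre polynomial. For $d\ge3$ and every smooth spectral gate, almost every initial representation collapses with probability tending to one as a randomly initialized memory grows long. Collapse also attracts an open set for every fixed positive definite tangent kernel with positive entries, if $\gamma<\beta$ and $2\beta\gamma<\kappa^2$. Finally, for an unnormalized linear encoder on whitened features, we find the exact number of features that survive from a small generic initialization, under a growth condition on the gate and a gap condition.

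## 1 INTRODUCTION

A contrastive method pushes each representation away from an estimate of the representation distribution. Dual memory retrieval (Anonymous, 2026) calls this estimate a memory, and classifies methods by the two levels at which they read it. In its spectral family the memory is a second moment. If the positive enters the loss as itself and the views coincide, every empty direction of an equally occupied configuration is unstable.

That result assumes a memory recomputed from the current batch. Memories that carry information across steps, and their joint dynamics with the encoder, are left open. UniGrad (Tao et al., 2022) and TiCo (Zhu et al., 2022) use such a memory, a running second moment. Since it acts like a large store of negatives, one might expect a longer memory to resist collapse better.

We prove the opposite. A running memory records where the representations have been. It cannot tell many points that occupy all directions at once from one point that visits them in turn. Training finds the second option without any noise. The collapsed point is repelled by its own past and starts to move, and the motion spreads the memory until it can no longer pull the views apart.

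**Contributions.**

- For a linear gate we solve the collapsed flow and find the sharp threshold between an open and a null basin of point collapse (Theorem 1). In a range of parameters, the loss on the collapsed attractor is lower than the global minimum of the current-batch loss (Corollary 1).
- We show that no spectral gate and no weight repairs a slow memory. In dimension at least three, a long memory of random keys causes collapse with high probability from almost every initial representation (Theorem 2).
- We treat two models with encoder parameters. The collapsed attractor persists for positive tangent kernels (Theorem 3). For an unnormalized linear encoder with small generic initialization, we count the surviving features exactly (Theorem 4).

## 2 RELATED WORK

**Stale memories.** He et al. (2020) found that a queue fails to train without a momentum encoder. Wang et al. (2020) justified a cross-batch memory by the slow drift of the features. In our flow the memory itself causes the drift. For current-batch objectives, minimizers and training trajectories select the leading features of the augmentation (HaoChen et al., 2021; Simon et al., 2023). Other accounts trace collapse to strong augmentation and implicit regularization (Jing et al., 2022), or to the predictor and weight decay (Tian et al., 2021).

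**Slow covariance feedback.** The closest results concern Hebbian/anti-Hebbian networks, whose lateral weights track an output covariance. Pehlevan et al. (2018) showed that the principal subspace loses linear stability when these weights are too slow. Lipshutz & Lipshutz (2026) proved global convergence at one ratio of time scales. Instability from slow feedback is therefore a known idea. We determine what training reaches in its place, for contrastive flows.

**Tools.** We use the tridiagonal form of the Toda lattice (Flaschka, 1974; Moser, 1975) and the Volterra function for food chains (Harrison, 1979). Lemma 1 is a dynamic form of the invariance of controllability under feedback (Brunovský, 1970). We also use transverse stability (Ashwin et al., 1996), the Lyapunov–Perron method (Coppel, 1978), consensus on spheres (Markdahl et al., 2018), matrix scaling (Sinkhorn, 1964) and the approach to persistence through invariant measures (Schreiber, 2000).

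## 3 RUNNING MEMORY

### 3.1 The joint flow

Let $X$ be a finite set of at least two views, each of positive probability, and let $(x,x^+)$ be an exchangeable positive pair. We assume that the graph of positive pairs is connected. The operator $Tf(x)=\mathbb E[f(x^+)\mid x]$ is self-adjoint on $L^2(X)$, with eigenvalues $1=\mu_1>\mu_2\ge\cdots$. Its *spectral gap* is $\kappa:=1-\mu_2$.

A representation is a map $z:X\to\mathbb S^{d-1}$ with $d\ge2$. Write $\Sigma=\mathbb E[zz^\top]$ and $\Pi_z=I-zz^\top$. A *gate* is a smooth function $\varphi$ on $[0,\infty)$, applied to the eigenvalues of the memory state $F$. The gradient at a view is $\varphi(F)z-z^+$.

**Definition 1 (Running memory flow).** *For a forgetting rate $\gamma>0$, and $F\succeq0$ with $\operatorname{tr}F=1$,*
$$\dot z=-\Pi_z\big(\varphi(F)z-Tz\big),\qquad \dot F=\gamma(\Sigma-F).\tag{1}$$
*A trajectory* collapses *if $D(t):=\max_{x,x'}\|z(x)-z(x')\|\to0$.*

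The levels $(0,\Delta\tau)$ of dual memory retrieval correspond to $\varphi(\lambda)=\beta\big((\lambda+\epsilon)/(1+d\epsilon)\big)^{\Delta\tau}$. The *linear gate* $\varphi(\lambda)=\beta\lambda$, with $\beta>0$, gives the gradient of UniGrad with a stop-gradient target. The rate $\gamma$ is the fraction of the memory replaced per step, divided by the learning rate.

### 3.2 The moving collapse

A *collapsed state* is a pair $(y,F)$ with $z\equiv y$. Its *depth* is the dimension of $\operatorname{span}\{y,Fy,F^2y,\dots\}$. Almost every collapsed state has depth $d$.

**Definition 2 (Escape rate).** *For the linear gate, put*
$$\alpha_k:=\frac\beta k+\frac{(k-1)\gamma}2,\qquad k_*:=\max\{k\le d:\gamma k(k-1)<2\beta\},\qquad \chi:=\min\Big\{(d-1)\gamma,\ \min_{k\le d}\alpha_k\Big\}.$$

**Theorem 1 (Sharp threshold).** *Consider flow (1) with the linear gate.*

***(i)*** *If $\chi<\kappa$, every collapsed state of depth at least $k_*$ has a neighborhood from which $D(t)\to0$ exponentially. Along these trajectories, $k_*$ eigenvalues of $F$ converge to $\gamma/(2\beta)$ times the zeros of the Laguerre polynomial*
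$$L_{k_*}^{(\nu)},\qquad \nu=\frac{2\beta}{k_*\gamma}-k_*>-1.$$
*These zeros are positive. The other $d-k_*$ eigenvalues tend to zero.*

***(ii)*** *If $\chi>\kappa$, the initial states that collapse form a set of Lebesgue measure zero.*

With a current-batch memory, the fastest perturbation away from a collapsed state grows at rate $\beta-\kappa$, so a large weight destabilizes collapse. A running memory replaces $\beta$ by $\chi$. The two agree for $\gamma\ge\beta$. For $\gamma<\beta$ the limiting collapsed point moves forever, and $\chi<\beta$.

### 3.3 Every gate and random initialization

The term $(d-1)\gamma$ does not involve the gate. It comes from the following identity.

**Lemma 1 (Ladder identity).** *Let $\dot Y=-AY+YM$ and $\dot G=\gamma'YY^\top-\gamma G$, where $A$ and $M$ may depend on time and $A(t)$ commutes with $G(t)$. Then $K_m:=G^mY$ satisfies*
$$\dot K_m=-AK_m+K_m(M-m\gamma I)+\gamma'\sum_{j<m}K_j\,\big(Y^\top G^{m-1-j}Y\big).\tag{2}$$

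*Proof.* Substitute $\dot G$ into $\frac{d}{dt}G^m=\sum_{j<m}G^j\dot G\,G^{m-1-j}$ and use $G^mA=AG^m$. □

Up to terms of lower degree, a feature multiplied $m$ times by the memory evolves like a new feature whose eigenvalue is lower by $m\gamma$. The constant feature has eigenvalue one. If $1-(d-1)\gamma>\mu_2$, it supplies $d$ such vectors that all outgrow the best informative feature.

**Theorem 2 (Collapse for every gate).** *Consider flow (1) with any gate.*

***(i)*** *If $(d-1)\gamma<\kappa$, every collapsed state of depth $d$ has a neighborhood from which $D(t)\to0$ exponentially.*

***(ii)*** *Let $d\ge3$. Let $F(0)$ be the second moment of $L$ independent uniform unit vectors, and let $\gamma=\gamma_L$ satisfy $\gamma_L\sqrt L\to0$. For almost every initial representation, the probability of collapse tends to one as $L\to\infty$.*

Part (ii) includes $\gamma_L\propto1/L$, the scaling of a store of $L$ keys that receives new keys at a fixed rate. The initial representation need not be close to collapse.

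### 3.4 Two encoders

#### 3.4.1 Encoders with a positive kernel

Let the encoder output be $\tilde z$, and let $z=\tilde z/\|\tilde z\|$. A fixed tangent kernel $\Theta$ acts by $\Theta f(x)=\mathbb E_{x'}[\Theta(x,x')f(x')]$. With the linear gate, training follows
$$\dot{\tilde z}=-\Theta\Big[\frac{\Pi_z(\beta Fz-Tz)}{\|\tilde z\|}\Big],\qquad\dot F=\gamma(\Sigma-F).\tag{3}$$
This describes a linear head on fixed features, and a wide network in the kernel regime (Jacot et al., 2018). The flow conserves $\langle\tilde z,\Theta^{-1}\tilde z\rangle$. We set this quantity to one, which fixes the unit of time.

**Theorem 3 (Collapse with encoder parameters).** *Let $\Theta$ be symmetric and positive definite, with positive entries. If $\gamma<\beta$ and $2\beta\gamma<\kappa^2$, then flow (3) collapses exponentially from a non-empty open set of initial states. On this set the spectrum of $F$ has the limit given in Theorem 1(i).*

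The condition depends on neither the dimension nor the kernel.

#### 3.4.2 Linear encoders without normalization

Let $z=Y\psi(x)$ with $Y=[y_1,\dots,y_n]\in\mathbb R^{d\times n}$ and $n\ge d$. The features are whitened, $\mathbb E[\psi\psi^\top]=I$. We rotate them so that $\mathbb E[\psi(x)\psi(x^+)^\top]=\operatorname{Diag}(\mu)$ with $\mu_1\ge\dots\ge\mu_n$. The flow is
$$\dot Y=Y\operatorname{Diag}(\mu)-\varphi(F)Y,\qquad\dot F=\gamma(YY^\top-F),\qquad F(0)\succeq0.\tag{4}$$

**Definition 3 (Ladder).** *A* rung *is a pair $(i,m)$ with $1\le i\le n$ and $0\le m<d$. Its* height *is $\mu_i-m\gamma$. Let $h_1\ge h_2\ge\cdots$ be the ordered heights. A pair $(Y_0,F_0)$ is* generic *if, whenever $k_1+\dots+k_n=d$ with integers $k_i\ge0$, the vectors $F_0^mY_0e_i$ with $m<k_i$ are independent.*

Almost every $Y_0$ gives a generic pair, both for a fixed $F_0$ with simple spectrum and for $F_0=Y_0Y_0^\top$ (Appendix E).

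**Theorem 4 (Rank law).** *Assume $\varphi(0)<\mu_d$ and $\liminf_{\lambda\to\infty}\varphi(\lambda)>\mu_1$. Fix a generic pair $(Y_0,F_0)$ and $\delta>0$. There is $\eta>0$ with the following property. Let $0<\gamma\le1$ and $\varepsilon>0$ satisfy $h_d-h_{d+1}\ge\delta$ and $\gamma\varepsilon^2\le\eta$, and put*
$$r:=\max\Big\{k\le d:\ k+\sum_{i<k}\Big\lfloor\frac{\mu_i-\mu_k}\gamma\Big\rfloor\le d\Big\}.\tag{5}$$
*The solution of (4) from $(\varepsilon Y_0,F_0)$ is bounded, and:*

***(i)*** *$y_i\to0$ exponentially for every $i>r$;*

***(ii)*** *the least singular value of $[y_1,\dots,y_r]$ stays bounded away from zero;*

***(iii)*** *$\liminf_{t\to\infty}\lambda_{\min}(F)>0$.*

The encoder thus keeps exactly $r$ features, while the memory has rank $d$. The trajectory is not assumed to converge.

## 4 CONSEQUENCES

**Weight and dimension have limited effect.** No weight raises $\chi$ above $(d-1)\gamma$. Once $d>k_*$, Lemma 3 and the inequality of arithmetic and geometric means give $\sqrt{2\beta\gamma}-\gamma/2\le\chi\le\sqrt{2\beta\gamma}$. More dimensions then leave the escape rate unchanged, and the condition of Theorem 3 nearly matches the exact threshold for free points.

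**The memory and the loss can both hide the collapse.** The loss computed during training is $\mathcal L(z,F)=\mathbb E[\frac\beta2z^\top Fz-\langle z,z^+\rangle]$.

**Corollary 1.** *Let $\beta\ge\kappa$, $k_*=d$ and $(d-1)\gamma<\kappa$. Along the collapsing trajectories of Theorem 1(i),*
$$\lim_{t\to\infty}\lambda_{\min}(F)\ge\frac1d-\sqrt{\frac{2\gamma}\beta},\qquad\lim_{t\to\infty}\mathcal L(z,F)<\min_{z'}\mathcal L\big(z',\mathbb E[z'z'^\top]\big).$$

**Strong features displace weak ones.** In Theorem 4 the $d$ dimensions go to the $d$ highest rungs, and only rungs with $m=0$ carry a feature. Table 1 evaluates this rule.

Table 1: The rank law for $d=n=4$ and $\mu=(1,0.9,0.8,0.7)$. Rungs with $m=0$ are in bold.

| $\gamma$ | Four highest rungs | Features kept | Memory rank |
|---|---|---|---|
| 0.40 | **1**, **0.9**, **0.8**, **0.7** | 4 | 4 |
| 0.12 | **1**, **0.9**, 0.88, **0.8** | 3 | 4 |
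| 0.07 | **1**, 0.93, **0.9**, 0.86 | 2 | 4 |
| 0.03 | **1**, 0.97, 0.94, 0.91 | 1 | 4 |

## 5 CONCLUSION

The pair of retrieval levels does not by itself decide whether a method resists collapse. With the positive entering the loss as itself, every spectral gate admits a stable moving collapse once the memory forgets slowly enough. For the linear gate the threshold and the limiting memory are explicit. For unnormalized linear encoders the same mechanism fixes how many features survive. Appendix F records the limits of these results.

## A NOTATION AND CITED RESULTS

Inner products of functions on $X$ are taken in $L^2(X)$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$. Constants $C$ may change from line to line. We use LaSalle's principle, Poincaré recurrence, Birkhoff's theorem and three further facts.

**(F1)** Suppose the limit set of a precompact orbit lies in a compact forward-invariant set $Z$. If it meets the basin of a compact invariant set that is asymptotically stable within $Z$, it is contained in that set. This follows from the internal chain transitivity of limit sets (Benaïm, 1999, Section 5).

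**(F2)** For a smooth vector field, the points that converge to equilibria having an eigenvalue of positive real part form a null set. This follows from the center-stable manifold theorem (Shub, 1987, Theorem III.7) and a countable cover. The equilibria need not be isolated.

**(F3)** Every trajectory of an analytic gradient flow on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984).

## B THE COLLAPSED FLOW

This appendix and the next use the linear gate. The set $\mathcal C$ of collapsed states is compact and forward invariant. On it,
$$\dot y=-\beta\Pi_yFy,\qquad\dot F=\gamma(yy^\top-F).\tag{6}$$

### B.1 Reduction to a damped Toda lattice

Let $\mathcal J$ be the compact set of positive semidefinite tridiagonal $d\times d$ matrices of trace $\beta$, with diagonal $a_j$ and off-diagonal $b_j\ge0$. Put $b_d=0$. By Lanczos tridiagonalization, the map
$$\pi:O(d)\times\mathcal J\to\mathcal C,\qquad\pi(Q,J)=(Qe_1,\ QJQ^\top/\beta)$$
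is onto. The depth of $\pi(Q,J)$ is the first $j$ with $b_j=0$. Let $B=\sum_{j<d}b_j(e_je_{j+1}^\top-e_{j+1}e_j^\top)$, and consider
$$\dot Q=QB,\qquad\dot J=JB-BJ+\gamma(\beta e_1e_1^\top-J).$$
The commutator is tridiagonal. With $b_0^2:=\gamma\beta/2$, the second equation reads
$$\dot a_j=2(b_{j-1}^2-b_j^2)-\gamma a_j\quad(j\le d),\qquad\dot b_j=b_j(a_j-a_{j+1}-\gamma)\quad(1\le j<d).\tag{7}$$
Along a solution, $\dot y=-b_1Qe_2=-\beta\Pi_yFy$ and $\frac d{dt}(QJQ^\top)=\gamma(\beta yy^\top-QJQ^\top)$. So $\pi$ maps solutions to solutions of (6). In particular $\mathcal J$ is forward invariant, and depth is conserved.

For $k\le k_*$ put $N=2\beta/(k\gamma)>k-1$. Define $J_k$ by
$$a_j^*=\alpha_k-(j-1)\gamma=\tfrac\gamma2(N+k+1-2j),\qquad b_j^{*2}=\tfrac{\gamma^2}4(k-j)(N-j)\qquad(1\le j\le k),\tag{8}$$
with all other entries zero. Then $\sum_ja_j^*=\beta$ and $b_j^{*2}=\frac\gamma2\sum_{i>j}a_i^*$, so $J_k$ is an equilibrium of (7).

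With $m=k-j$ and $\nu=N-k$, the quantities in (8) are $\frac\gamma2(2m+\nu+1)$ and $\frac{\gamma^2}4m(m+\nu)$. Up to scale, these are the recurrence coefficients of the Laguerre polynomials (Szegő, 1975). The non-zero eigenvalues of $J_k$ are therefore $\gamma/2$ times the zeros of $L_k^{(\nu)}$. They are positive because $\nu>-1$.

### B.2 Global convergence within the collapsed set

Put $\mathcal O_k=\pi(O(d)\times\{J_k\})$. For $k<k_*$ let $\mathcal C_k$ be the compact set of collapsed states of depth at most $k$, and put $\mathcal C_{k_*}=\mathcal C$.

**Lemma 2.** *For $1\le k\le k_*$, the set $\mathcal O_k$ is asymptotically stable within $\mathcal C_k$, with basin $\mathcal C_k\setminus\mathcal C_{k-1}$.*

*Proof.* On the matrices that represent $\mathcal C_k\setminus\mathcal C_{k-1}$ we have $b_1,\dots,b_{k-1}>0$. There the function
$$V=\tfrac12\sum_j(a_j-a_j^*)^2+\sum_{1\le j<d}b_j^2-\sum_{1\le j<k}b_j^{*2}\log b_j^2$$
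has compact sublevel sets and a unique minimum at $J_k$. Summation by parts in (7) gives
$$\dot V=-\gamma\sum_j(a_j-a_j^*)^2+2(a_k^*-\gamma)b_k^2-2\gamma\sum_{j>k}b_j^2 .$$
If $k<k_*$ or $k=d$, then $b_k=0$. If $k=k_*<d$, maximality of $k_*$ gives $a_k^*-\gamma=\beta/k-(k+1)\gamma/2\le0$. Hence $\dot V\le-\gamma\|a-a^*\|^2$. On an orbit with $a\equiv a^*$, the first equation of (7) gives $b_j=b_j^*$ for $j=1,2,\dots$ in turn. By LaSalle's principle, $J_k$ is stable and attracts all these matrices.

The preimage of $\mathcal O_k$ under $\pi$ is exactly $O(d)\times\{J_k\}$. Indeed, a state of depth $k$ determines the leading $k\times k$ block of $J$, and this block already has trace $\beta$. By compactness, states near $\mathcal O_k$ are represented only by matrices near $J_k$. Stability therefore passes to $\mathcal O_k$. □

We have $\alpha_k<\alpha_{k-1}$ exactly when $\gamma k(k-1)<2\beta$, so $k_*$ minimizes $\alpha_k$ over $k\le d$. If $k_*<d$, then $\alpha_{k_*}\le k_*\gamma\le(d-1)\gamma$. If $k_*=d$, then $\alpha_d>(d-1)\gamma$. It follows that
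$$a_1^*-a_d^*=\chi\ \text{ at }J_{k_*},\qquad a_1^*-a_d^*=\alpha_k\ge\chi\ \text{ at }J_k\text{ for }k<k_*.\tag{9}$$

**Lemma 3.** $\alpha_{k_*}-\lambda_{\min}(J_{k_*})\le\sqrt{2\beta\gamma}$.

*Proof.* Let $k=k_*$. Since $\sqrt{2\beta\gamma}=\gamma\sqrt{Nk}$, the claim is
$$\lambda_{\min}(J_k)\ge\tfrac\gamma2\big[(\sqrt N-\sqrt k)^2-1\big].$$
If $N\le k+1$, then $|N-k|\le1$ and the right side is at most zero. Otherwise $k=d$. In that case put $c_j=(\sqrt{N-j}-\sqrt{d-j})^2$ for $0\le j\le d$, which increases with $j$. By (8), with $b_0^*=b_0$,
$$a_j^*-b_{j-1}^*-b_j^*=\tfrac\gamma4(c_{j-1}+c_j)\ge\tfrac\gamma2c_0 .$$
Gershgorin's theorem completes the proof. □

## C STABILITY OF THE MOVING COLLAPSE

### C.1 Transverse stability

The following lemma is standard (Ashwin et al., 1996).

**Lemma 4.** *Near a compact invariant set $\mathcal O$, let a smooth semiflow have coordinates $(s,v)$ in which $\{v=0\}$ is forward invariant and contains $\mathcal O$. Suppose that $\mathcal O$ is asymptotically stable within $\{v=0\}$, and that the linearized equation for $v$ decays exponentially, uniformly over $\mathcal O$. Then $\mathcal O$ is asymptotically stable, and $v\to0$ exponentially on its basin.*

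*Proof.* For some $t_1$, the time-$t_1$ map at least halves $\|v\|$ on a neighborhood $U$ of $\mathcal O$, which can be taken arbitrarily small. Choose a compact neighborhood $U_1$ of $\mathcal O$ in $\{v=0\}$ that is attracted to $\mathcal O$ and whose forward orbit has closure in $U$. For some multiple $t_2$ of $t_1$, the time-$t_2$ map sends $U_1$ into its relative interior.

For small $\rho$, this map then sends $\{s\in U_1,\|v\|\le\rho\}$ into itself, and the orbits stay in $U$. Thus $v\to0$ exponentially. Their limit sets under this map are invariant subsets of $U_1$, and so lie in $\mathcal O$. □

### C.2 Proof of Theorem 1

Near $\mathcal C$ use the coordinates $y=\mathbb Ez/\|\mathbb Ez\|$, $F$ and $v=\Pi_yz$. Since $\mathbb Ev=0$, the perturbation $v$ leaves $\Sigma$ unchanged to first order. Linearizing (1) gives
$$\Pi_y\dot v=(T-I)v-\Pi_y(\beta F-a_1I)v.$$
Write $v=Q\zeta$, so that $\zeta_1=0$, and let a prime denote the coordinates $2,\dots,d$. Then
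$$\dot\zeta'=(T-I)\zeta'-(J'+B'-a_1I)\zeta'.\tag{10}$$
On $\mathcal O_k$ the coefficients are constant. The matrix $J+B$ is upper triangular with diagonal $a_j$. So the eigenvalues of (10) are $\mu_i-1+a_1^*-a_j^*$ for $i,j\ge2$, and the largest is $a_1^*-a_d^*-\kappa$.

**(i)** If $\chi<\kappa$, then (9) and Lemmas 2 and 4 make $\mathcal O_{k_*}$ asymptotically stable in the whole state space. Its basin is open and contains every collapsed state of depth at least $k_*$. Appendix B.1 gives the limiting spectrum.

**(ii)** Let $\chi>\kappa$. The limit set of a collapsing trajectory lies in $\mathcal C$. Take the least $k$ for which it lies in $\mathcal C_k$. By Lemma 2 and (F1), it lies in $\mathcal O_k$. It remains to show that each $\mathcal O_k$ attracts a null set.

We remove the rotation. The vector field $\mathsf X$ of (1) is $O(d)$-equivariant, and it extends smoothly to all symmetric $F$ of trace one. On an $O(d)$-invariant neighborhood of $\mathcal O_k$, let $U\in\mathbb R^{d\times k}$ be the Gram–Schmidt frame of $y,Fy,\dots,F^{k-1}y$. Let $\dot U$ be its derivative along $\mathsf X$. The matrix
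$$\Omega=\dot UU^\top-U\dot U^\top+U\dot U^\top UU^\top$$
is skew, smooth in the state, and satisfies $\Omega U=\dot U$.

Let $\tilde{\mathsf X}$ be $\mathsf X$ minus the infinitesimal rotation by $\Omega$. If $\tilde s(t)$ solves $\tilde{\mathsf X}$ and $\dot R=R\,\Omega(\tilde s)$ with $R(0)=I$, then $R\tilde s$ solves $\mathsf X$. The frame $U$ is constant along $\tilde{\mathsf X}$, and a point of $\mathcal O_k$ is determined by $U$. Hence, if the $\mathsf X$-orbit of a state stays in the neighborhood and tends to $\mathcal O_k$, its $\tilde{\mathsf X}$-orbit converges to a single point of $\mathcal O_k$.

On $\mathcal O_k$ we have $\Omega=QBQ^\top$. Every point of $\mathcal O_k$ is therefore an equilibrium of $\tilde{\mathsf X}$, with linearization (10) normal to the collapsed states. By (9) it has a positive eigenvalue. By (F2), the states just described form a null set. Every trajectory that tends to $\mathcal O_k$ lies in this set at some integer time, and preimages of null sets under the flow are null. □

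### C.3 Proof of Corollary 1

The first bound follows from Lemma 3 and $\alpha_d\ge\beta/d$. On $\mathcal O_d$ the loss equals
$$\frac{\alpha_d}2-1=\frac\beta{2d}-1+\frac{(d-1)\gamma}4<\frac\beta{2d}-1+\frac\kappa4 .$$
For any representation write $\lambda_{\max}(\Sigma)=1/d+s$. Then $\|\Sigma\|_F^2\ge1/d+s^2d/(d-1)$, and
$$\langle z,Tz\rangle\le1-\kappa\big(1-\|\mathbb Ez\|^2\big)\le1-\kappa(1-1/d-s).$$
Minimizing over $s$ gives
$$\mathcal L(z,\Sigma)\ge\frac\beta{2d}-1+\kappa\,\frac{d-1}d\Big(1-\frac\kappa{2\beta}\Big)\ge\frac\beta{2d}-1+\frac\kappa4.\qquad\square$$

### C.4 Proof of Theorem 3

The function $\frac12\langle f,\Theta f\rangle-\mathbb E\log f$ has a minimizer over $f>0$, and the minimizer satisfies $\Theta f=1/f$. Put $w=f\tilde z$, and let $P$ be the operator with kernel $f(x)\Theta(x,x')f(x')$. It is positive definite, has positive entries and satisfies $P1=1$. By the Perron–Frobenius theorem, $0\prec P\prec I$ on functions of mean zero. Flow (3) becomes
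$$\dot w=-P\big[\Pi_z(\beta Fz-Tz)/\|w\|\big],\qquad z=w/\|w\|,\qquad\langle w,P^{-1}w\rangle=1.$$
The states with constant $w\equiv y$ form an invariant set that carries flow (6). Near it, use the coordinates $y=\mathbb Ew/\|\mathbb Ew\|$, $F$ and $v=w-\mathbb Ew$. The constraint gives $\|\mathbb Ew\|^2=1-\langle v,P^{-1}v\rangle$.

Write $v=Q\zeta$, where now $\zeta_1$ may be non-zero. To first order, $z$ changes by $\Pi_yv$, the factor $1/\|w\|$ changes by $-\zeta_1$, and $\Sigma$ is unchanged. In the frame $Q$, the bracket therefore changes by $-b_1\zeta_2$ in the first coordinate. In the other coordinates it changes by $(I-T)\zeta'+(J'-a_1I)\zeta'-b_1\zeta_1e_2$. Including the frame term $-B\zeta$ gives
$$\dot\zeta_1=-b_1(I-P)\zeta_2,\qquad\dot\zeta'=b_1(I+P)\zeta_1\,e_2-P(I-T)\zeta'-P(J'-a_1I)\zeta'-B'\zeta'.$$
On $\mathcal O_{k_*}$ the coefficients are constant. Consider the positive definite form
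$$\mathcal E=\big\langle\zeta_1,P^{-1}(I+P)(I-P)^{-1}\zeta_1\big\rangle+\langle\zeta',P^{-1}\zeta'\rangle .$$
In its derivative the two terms with $b_1$ cancel, and the skew matrix $B'$ contributes nothing. By Lemma 3,
$$\tfrac12\dot{\mathcal E}=-\langle\zeta',(I-T)\zeta'\rangle-\langle\zeta',(J'-a_1I)\zeta'\rangle\le-\big(\kappa-\sqrt{2\beta\gamma}\big)\|\zeta'\|^2 .$$
Since $\gamma<\beta$, we have $k_*\ge2$ and $b_1>0$. A solution with $\zeta'\equiv0$ thus has $\zeta_1\equiv0$. By LaSalle's principle the linear system is asymptotically stable, and hence exponentially stable. Lemmas 2 and 4 complete the proof. □

## D COLLAPSE FOR EVERY GATE

### D.1 A basin that is uniform in the forgetting rate

**Lemma 5.** *Fix a gate and $\gamma_0>0$ with $(d-1)\gamma_0<\kappa$. Fix a unit vector $y$ and a symmetric $S$ such that $y,Sy,\dots,S^{d-1}y$ are independent. There is $\eta>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $F(0)=aI+\varepsilon G(0)$, where $a\in\mathbb R$ and $\varepsilon\ge\gamma/2$. If $\|G(0)-S\|\le\eta$ and initially $\max_x\|z(x)-y\|\le\eta$, then $D(t)\to0$ exponentially under (1).*

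*Proof.* Take $\eta\le1$. Constants depend only on $T,\varphi,d,\gamma_0,y$ and $S$. Put $4\delta=\kappa-(d-1)\gamma_0$ and $\sigma=\mu_2+2\delta$.

*Step 1: the ladder.* Let $\ell(x)=z(x)^\top(Tz-\varphi(F)z)(x)$ and $\ell_0=\ell-\mathbb E\ell$. Then $\|\ell_0\|_\infty\le CD$. Let $f_1=1,f_2,\dots$ be orthonormal eigenfunctions of $T$, and let $Y$ have columns $y_i=\mathbb E[zf_i]$. Then $\Sigma=YY^\top$, and $\|y_i\|\le D$ for $i\ge2$. Flow (1) gives
$$\dot Y=-AY+YM,\qquad A=\varphi(F)+(\mathbb E\ell)I,\qquad M=T-\ell_0,$$
with $M$ written in the basis $f_i$. The matrix $G=(F-ae^{-\gamma t}I)/\varepsilon$ commutes with $A$ and satisfies $\dot G=(\gamma/\varepsilon)YY^\top-\gamma G$. In particular $\|G\|\le C(1+t)$.

Put $\mathcal K=[Y,GY,\dots,G^{d-1}Y]$, with columns indexed by $(i,m)$. Let $H$ be the set of the $d$ indices $(1,m)$. Lemma 1 gives
$$\dot{\mathcal K}=-A\mathcal K+\mathcal K(\Lambda+\mathsf N+\mathsf E).$$
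Here $\Lambda$ is diagonal with entries $\mu_i-m\gamma$. These are at least $\sigma+2\delta$ on $H$ and at most $\sigma-2\delta$ on $H^c$. The matrix $\mathsf N$ collects the coefficients $(\gamma/\varepsilon)\,y_1^\top G^{m-1-j}y_1$, so it is strictly triangular and supported on $H\times H$. Every remaining term contains $\ell_0$ or some $y_i$ with $i\ge2$. Hence
$$\|\mathsf N\|\le C(1+t)^d,\qquad\|\mathsf E\|\le C(1+t)^dD(t).$$

*Step 2: the left propagator.* Let $\dot\Psi=-A\Psi$ with $\Psi(0)=I$. For a number $\rho\le1$ chosen below, take $2\eta<\rho$. Let $t_*\le\infty$ be the first time at which $D(t)=\rho e^{-\delta t}$, and replace $\mathsf E$ by zero after $t_*$.

Let $U(t,s)$ be the propagator of $-(\Lambda_H-\sigma+\mathsf N)$. Its Duhamel series in $\mathsf N$ terminates, so $\|U(t,s)\|\le C(1+t)^Ce^{-2\delta(t-s)}$ for $s\le t$. For $c\in\mathbb R^H$ consider
$$u_H(t)=U(t,0)c-\int_0^tU(t,s)(\mathsf Eu)_H\,ds,\qquad u_{H^c}(t)=\int_t^\infty e^{(\Lambda_{H^c}-\sigma)(s-t)}(\mathsf Eu)_{H^c}\,ds .$$
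Since $\|\mathsf E(s)\|\le C\rho(1+s)^de^{-\delta s}$, the integral operator has norm at most $C\rho$ on bounded functions. Fix $\rho$ so that this norm is at most $1/2$. There is then a solution with $\sup_t\|u\|\le C\|c\|$, and it satisfies $\dot u=-(\Lambda-\sigma+\mathsf N+\mathsf E)u$. Therefore
$$\mathcal K(t)u(t)=e^{\sigma t}\Psi(t)\mathcal K(0)u(0)\qquad(t\le t_*).$$
Also $\mathcal K(0)u(0)=[y,Sy,\dots,S^{d-1}y]c+O(\eta\|c\|)$. For small $\eta$ this linear map of $c$ has a uniformly bounded inverse. Hence
$$\|\Psi(t)\|\le C(1+t)^de^{-\sigma t}\qquad(t\le t_*).\tag{11}$$

*Step 3: the right propagator.* We have $Y(t)=\Psi(t)Y(0)\Xi(t)$, where $\dot\Xi=\Xi M$ and $\Xi(0)=I$. Note that $\int_0^{t_*}\|\ell_0\|_\infty dt\le C$. The two largest eigenvalues of the symmetric matrix $M$ sum to at most $1+\mu_2+2\|\ell_0\|_\infty$. So $s_1(\Xi)s_2(\Xi)\le Ce^{(1+\mu_2)t}$ for $t\le t_*$.

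The function $f=\Xi^\top1$ solves $\dot f=(T-\ell_0)f$. Since $T$ preserves positivity, comparison gives $f\ge\exp(t-\int_0^t\|\ell_0\|_\infty)$. Thus $s_1(\Xi)\ge e^t/C$, and $s_2(\Xi)\le Ce^{\mu_2t}$. With (11), this gives $s_2(Y)\le C(1+t)^de^{-2\delta t}$.

*Step 4: closing the estimate.* Each $z(x)$ is the image under $Y$ of a fixed vector, and $s_1(Y)\le1$. So $\|z(x)\wedge z(x')\|\le Cs_2(Y)$. While $D\le1$, we also have $\|z(x)-z(x')\|\le2\|z(x)\wedge z(x')\|$. Hence
$$D(t)\le C(1+t)^de^{-2\delta t}\qquad(t\le t_*).$$
This is below $\rho e^{-\delta t}$ after a time $t_1$ that does not depend on $\eta$. Gronwall's inequality gives $D(t)\le2\eta e^{Ct}$, which is below $\rho e^{-\delta t}$ on $[0,t_1]$ for small $\eta$. Therefore $t_*=\infty$. □

### D.2 Proof of Theorem 2

**(i)** Apply Lemma 5 with $\gamma_0=\gamma$, $a=0$, $\varepsilon=1$ and $S$ the memory of the collapsed state. The condition $\varepsilon\ge\gamma/2$ holds because $\gamma<\kappa\le2$.

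**(ii)** First consider the consensus flow $\dot z=\Pi_zTz$. Almost every trajectory converges to a constant. This is the theorem of Markdahl et al. (2018), and we recall the argument. The flow ascends $\frac12\langle z,Tz\rangle$, so it converges by (F3). At a critical point, sum the Hessian form over the $d$ tangent fields $\Pi_ze_j$. With $s=z(x)^\top z(x^+)$, the sum is
$$\mathbb E\big[d-2+s^2-(d-1)s\big]=\mathbb E\big[(1-s)(d-2-s)\big].$$
For $d\ge3$ this is positive unless $z$ is constant. Now (F2) applies.

Fix an initial representation whose consensus trajectory converges to $y$. Put $\varepsilon=L^{-1/2}$ and $S_L=(F(0)-I/d)/\varepsilon$. By the central limit theorem, $S_L$ converges in law to a Gaussian $S$ on the traceless symmetric matrices. This Gaussian is non-degenerate, because only multiples of $I$ have a constant quadratic form on the sphere.

The polynomial $\det[y,Sy,\dots,S^{d-1}y]$ in $S$ is non-zero, and it is unchanged when a multiple of $I$ is added to $S$. It is therefore non-zero almost surely. By Skorokhod's representation we may assume that $S_L\to S$ almost surely.

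Fix such an outcome and any $\gamma_0\in(0,\kappa/(d-1))$, and take $\eta$ from Lemma 5. Choose $t_0$ at which the consensus trajectory is within $\eta/2$ of $y$. As $L\to\infty$, we have $F\to I/d$ uniformly on $[0,t_0]$. Since $\Pi_z\varphi(I/d)z=0$, flow (1) converges to the consensus flow on this interval. Moreover,
$$\frac{F(t_0)-e^{-\gamma t_0}I/d}{\varepsilon}=e^{-\gamma t_0}S_L+O(t_0\gamma/\varepsilon)\longrightarrow S .$$
For all large $L$, Lemma 5 applies from time $t_0$. So almost surely collapse occurs for all large $L$, and its probability tends to one. □

## E THE RANK LAW

**Genericity.** Each of the finitely many determinants in Definition 3 is a polynomial in $Y_0$, so one non-zero value suffices. Split the coordinates into blocks of sizes $k_i$. If $F_0$ is diagonal with simple spectrum, let $y_i$ be the indicator of block $i$. This gives a product of Vandermonde determinants.

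If $F_0=Y_0Y_0^\top$, let $y_i$ be the first basis vector of block $i$ whenever $k_i>0$. Use the remaining columns for the vectors $e_j+e_{j+1}$ inside the blocks, and set any others to zero. There are enough columns because $n\ge d$. Each block of $F_0$ is then irreducible and tridiagonal, and the determinant is non-zero.

**The count.** Let $H$ be the set of the $d$ highest rungs. If $(i,m)\in H$, then $(i,j)\in H$ for all $j<m$. So $H$ is one of the index sets of Definition 3.

If the inequality in (5) holds for $k$, fewer than $d$ rungs lie strictly above $\mu_k$, and so $(k,0)\in H$. Conversely, let $(k,0)\in H$. Then $H$ contains $\min\{d,1+\lfloor(\mu_i-\mu_k)/\gamma\rfloor\}$ rungs for each $i\le k$. For $i<k$ this number is below $d$, so summing gives the inequality. Hence $(i,0)\in H$ exactly when $i\le r$.

*Proof of Theorem 4.* Take $\eta\le1$. In Steps 1 and 2, constants are independent of $\gamma$, $\varepsilon$ and $\eta$.

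*Step 1: bounds.* Choose $c>0$ with $\varphi(\lambda)\ge\mu_1+2c$ for large $\lambda$, and let $\Phi'=\varphi-\mu_1-c$. The function $E=\gamma\|Y\|_F^2+2\operatorname{tr}\Phi(F)$ is a fixed coercive function of $(\sqrt\gamma\,Y,F)$. By (4),
$$\dot E\le-2\gamma\big[c\|Y\|_F^2+\operatorname{tr}(F\Phi'(F))\big]\le-2\gamma\big[c\gamma\|Y\|_F^2+c\operatorname{tr}F-C\big].$$
So the trajectory stays in a compact forward-invariant sublevel set, on which $\gamma\|Y\|_F^2+\|F\|\le C$. Gronwall's inequality then gives $\gamma\|Y\|_F^2\le C\min\{1,\eta e^{Ct}\}$.

Put $\mathcal K=[Y,FY,\dots,F^{d-1}Y]$. By Lemma 1,
$$\dot{\mathcal K}=-\varphi(F)\mathcal K+\mathcal K(\Lambda+\mathsf N),\qquad\|\mathsf N(t)\|\le C\min\{1,\eta e^{Ct}\}.$$
Here $\Lambda$ is the diagonal matrix of heights, and $\mathsf N$ feeds each column only from columns of smaller $m$.

*Step 2: one minor dominates.* For a set $I$ of $d$ rungs, let $\omega_I$ be the corresponding minor of $\mathcal K$. Let $h_I$ be the sum of its heights, and let its *degree* be the sum of its indices $m$. Put
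$$W(t)=\exp\int_0^t\big(h_H-\operatorname{tr}\varphi(F)\big)ds,\qquad\hat\omega_I=\frac{\omega_I}{\varepsilon^dW}.$$
Differentiating column by column gives
$$\dot{\hat\omega}_I=(h_I-h_H)\hat\omega_I+\sum_{\deg I'<\deg I}n_{II'}(t)\,\hat\omega_{I'},\qquad|n_{II'}|\le\|\mathsf N\|.\tag{12}$$
For $I\ne H$ we have $h_I-h_H\le-\delta$. Induction on the degree gives
$$|\hat\omega_I|\le C(1+t)^Ce^{-\delta t}\qquad(I\ne H,\ \deg I\le\deg H).\tag{13}$$
Therefore
$$|\hat\omega_H(t)-\hat\omega_H(0)|\le C\int_0^\infty\min\{1,\eta e^{Cs}\}(1+s)^Ce^{-\delta s}ds,$$
which tends to zero with $\eta$. By genericity, $\hat\omega_H(0)$ is one of finitely many non-zero numbers. Fix $\eta$ so that $|\hat\omega_H(t)|\ge|\hat\omega_H(0)|/2$ for all $t$. Continuing the induction shows that every $\hat\omega_I$ is bounded. Hence, with constants that may depend on $\varepsilon$,
$$|\omega_H|\asymp\|\omega\|\asymp W.\tag{14}$$

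*Step 3: weak features vanish.* Let $i>r$. By Cramer's rule, $y_i$ is a combination of the bounded columns of $\mathcal K_H$, with coefficients $\pm\omega_I/\omega_H$. Each such $I$ replaces one rung of $H$ by $(i,0)$, so (13) applies. This proves (i).

*Step 4: the volume stays positive.* Suppose that $\inf W=0$. For each $j$ there is then a time interval on which $W\le e^{-j}$ and over which $W$ falls from $e^{-j}$ to $e^{-2j}$. The lengths of these intervals tend to infinity, because $\log W$ is Lipschitz. A subsequence of their empirical measures converges to an invariant probability measure $\mathfrak m$. By (14) it is supported on $\{\omega=0\}$, and
$$\int\operatorname{tr}\varphi(F)\,d\mathfrak m\ge h_H.\tag{15}$$

For $\mathfrak m$-almost every state, the state is recurrent and the time average of $\operatorname{tr}\varphi(F)$ exists. At such a state let $\mathcal V$ be the range of $\mathcal K$, of dimension $k<d$. It contains every $y_i$, and it is $F$-invariant by the Cayley–Hamilton theorem. Flow (4) preserves both properties. On $\mathcal V^\perp$ the memory decays as $e^{-\gamma t}$, so this subspace contributes $(d-k)\varphi(0)$ to the time average.

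If $k\ge1$, regard $\mathcal K$ as a matrix with $k$ rows. Its $k\times k$ minors $\omega^{(k)}$ obey a triangular system like (12). Hence
$$\|\omega^{(k)}(t)\|\le C(1+t)^C\exp\Big(t\sum_{j\le k}h_j-\int_0^t\operatorname{tr}_{\mathcal V}\varphi(F)\,ds\Big).$$
By recurrence, the left side tends to its non-zero initial value along a sequence of times tending to infinity. So $\mathcal V$ contributes at most $h_1+\dots+h_k$ to the time average.

In all cases the time average is at most $h_H-(h_d-\varphi(0))$. Since $h_d\ge\mu_d>\varphi(0)$, Birkhoff's theorem contradicts (15). Thus $\inf W>0$.

*Step 5: strong features and the memory.* By (14), $|\omega_H|$ is bounded away from zero. The columns of $\mathcal K_H$ are bounded and include $y_1,\dots,y_r$. This proves (ii).

Every limit state has $\omega\ne0$ and lies on an orbit that is defined for all real times and has $F\succeq0$. Suppose that $F\xi=0$ at such a state, with $\xi\ne0$. Then $\xi^\top F\xi$ has a minimum there, so its derivative $\gamma\|Y^\top\xi\|^2$ vanishes. Hence $\xi^\top\mathcal K=0$, which contradicts $\omega\ne0$. Compactness of the limit set proves (iii). □

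## F LIMITATIONS

**The flow.** All results concern continuous time and exact expectations. We report no experiments, and we do not claim that published hyperparameters lie in the collapsing regime. The thresholds scale with $\kappa$, which may be small for real augmentations.

**The memory and the retrieval.** The proofs use exponential forgetting, a spectral gate and a positive that enters the loss as itself. First-in first-out queues, softmax retrieval, other levels and momentum encoders remain open.

**Initialization.** Theorem 1(ii) excludes point collapse, but not the loss of some directions. Theorem 3 is local. Theorems 2(ii) and 4 use a generic initial memory, so they do not cover a memory initialized exactly at zero or at a multiple of the identity. The equality cases $\chi=\kappa$ and $h_d=h_{d+1}$ are not treated.
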